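# Weighted $\ell_p$-Minimization ($p<1$) with Matched Column Gains: Sharp RIP Thresholds and Nonuniform Recovery from $k+O(\log k)$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights in weighted $\ell_p$ minimization normally encode prior support information. We show that for $0<p<1$ they can replace this information, provided that the measurement matrix has the matched form $\Phi=A\,\mathrm{diag}(w_i^{1/p})$. For $L$ distinct weights and large $k$, we find the sharp condition on $\delta_{tk}(A)$ for stable recovery of each fixed $k$-sparse signal, with high probability over the weights. As $L$ grows, it tends to the condition needed when the support is known. For $n=O(k)$ this gives stable recovery of each fixed signal from $(1+\eta)k$ measurements, which a sequence of convex programs also achieves. If $A$ and $L$ may be chosen freely, then $k+\lceil Cp\log(k/\gamma)\rceil$ noiseless measurements recover each fixed signal with probability $1-\gamma$, in any dimension $n$. The excess over $k$ is optimal up to constants for $1/(n-k)\le\gamma\le1/k$. For $n\ge 2k$ and $\gamma\le1/8$, an excess proportional to $k$ is unavoidable if $p=1$ or $L$ is bounded.

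**Key Words:** Compressed sensing, weighted $\ell_p$ minimization, restricted isometry property, sharp threshold, number of measurements.

**AMS Subject Classifications:** 90C26, 94A12, 94A20

## 1 Introduction

In compressed sensing one seeks a signal $x\in\mathbb R^n$ with at most $k$ nonzero entries (a $k$-sparse signal) from the data
$$y=\Phi x+e,\qquad \Phi\in\mathbb R^{m\times n},\quad \|e\|_2\le\varepsilon. \tag{1.1}$$
Estimates of the support can be exploited through the weighted $\ell_p$-minimization
$$\min_{v\in\mathbb R^n}\ \sum_{i=1}^n w_i|v_i|^p\quad\text{subject to}\quad\|\Phi v-y\|_2\le\varepsilon, \tag{1.2}$$
with small weights on the likely indices [8–11, 14, 15]. Ge, Chen, Ge and Li [12] analyzed (1.2) with arbitrarily many distinct weights. Their guarantee improves with the accuracy of the priors. Its ideal case is a known support, where $k$ measurements suffice.

This paper shows that for $p<1$ many distinct weights bring (1.2) close to that ideal case without any prior. We take $w\in(0,1]^n$ and let the weights also act as gains on the columns:
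$$\Phi=AD,\qquad D=\mathrm{diag}(d_1,\dots,d_n),\qquad d_i=w_i^{1/p}. \tag{1.3}$$
In the variable $z=Dx$ the objective is $\|z\|_p^p$. The slope of $a^p$ tends to zero as $a\to\infty$, so large entries of $z$ can be changed almost for free. They therefore serve as a perfectly accurate support prior for the smaller entries. Random gains create this hierarchy in any fixed signal.

There are two main results. Theorems 3.1 and 3.2 give the sharp restricted isometry threshold for every $p<1$ and every number of weights. Theorem 3.5 shows that $k+O(\log k)$ noiseless measurements suffice, whatever $n$ is. Both concern each fixed signal, with high probability. Some such restriction is necessary, because $D$ maps the set of all $k$-sparse vectors onto itself. Recovering all of them at once takes on the order of $k+pk\log(n/k)$ measurements [4, 7].

It is known that widely spread magnitudes help certain decoders, such as sparse Bayesian learning [17] and iterative support detection [16]. Geometric power allocation plays a similar role in sparse superposition codes [13]. The closest precedent for (1.3) is the work of Xu and Cho [18], who use non-isometric matrices to raise the phase transition of a reweighted $\ell_1$ algorithm. As for the number of measurements, spatial coupling with message passing attains $k+o(n)$ when the empirical distribution of the signal is known [6]. The polytopes of [1] give $\ell_1$ recovery of most signed supports from $k^{1+o(1)}$ measurements for arbitrarily large $n$.

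Section 2 recalls the known restricted isometry conditions. Section 3 states our results, and Section 4 proves them.

## 2 Weighted $\ell_p$-minimization with support priors

**Definition 2.1.** *The restricted isometry constant $\delta_s(A)$ is the least $\delta\ge0$ such that*
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$$
*for all $\lceil s\rceil$-sparse $v$.*

We say that $x$ is *recovered* if it is the unique minimizer of (1.2) with $y=\Phi x$ and $\varepsilon=0$. The two extreme cases of the main theorem of [12] are as follows.

**Theorem 2.1** ([12, Theorem 3.1]). *Let $0<p\le1$. A signal $x$ with $k$ nonzero entries is recovered in each of the following cases.*

*(a) All weights equal $1$, $\frac4{2+p}<t\le2$, and $\delta_{tk}(\Phi)<\frac{z_0}{(2-p)\Theta-z_0}$. Here $\Theta=\frac1{t-1}$, and $z_0>0$ solves $\frac p2z^{2/p}+z=\frac{2-p}2\Theta$.*

*(b) The weights are $0$ on $\operatorname{supp}x$ and $1$ elsewhere, $1<t\le2$, and $\delta_{tk}(\Phi)<1$.*

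The bound in [12] stays below $1$ unless the weights single out the true support. For a single prior, other ranges of $t$ are treated in [10, 11].

It is convenient to express such conditions as bounds on $t$. For $0<\delta<1$ and $0<p\le1$, put
$$r=\frac{2\delta}{1+\delta},\qquad \tau=\tau_p(r)=\max_{u\ge1}\{1+ru^p-(1-r)u^2\}\ge 2r. \tag{2.1}$$
Explicitly, $\tau=2r$ if $\delta\le\frac1{1+p}$, and otherwise
$$\tau=1+\Big(1-\frac p2\Big)r\Big(\frac{p\delta}{1-\delta}\Big)^{\frac p{2-p}}.$$
With $\delta=\delta_{tk}(\Phi)$, condition (a) reads $t>\tau$. For $t=2$ this is the bound of [20]. For $p=1$, the condition $t>\tau$ gives the sharp bounds $\sqrt{(t-1)/t}$ for $t\ge4/3$ [3] and $t/(4-t)$ for $t<4/3$ [19].

## 3 Weighted $\ell_p$-minimization with matched gains

From now on all weights are positive, and the restricted isometry hypothesis is placed on the matrix $A$ in (1.3). For $L\ge1$ define
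$$t_L(p,\delta)=\frac{r}{1-(1-r/\tau)^L},\qquad \pi_l=\frac{t_L}{\tau}\Big(1-\frac r\tau\Big)^{l-1}\quad(1\le l\le L). \tag{3.1}$$
Then $t_1=\tau$, and $t_L$ decreases to $r<1$ as $L\to\infty$. Summing geometric series gives
$$\sum_{l=1}^L\pi_l=1,\qquad \tau\pi_l+r\sum_{j<l}\pi_j=t_L\quad(1\le l\le L). \tag{3.2}$$
By *random gains with ratio $\Gamma>1$* we mean independent $d_1,\dots,d_n$ with $\mathbb P(d_i=\Gamma^{1-l})=\pi_l$. The weights are $w_i=d_i^p$.

**Theorem 3.1.** *Let $0<p<1$, $0<\delta<1$, $L\ge1$ and $t>t_L(p,\delta)$. There are positive constants $\Gamma,C,c,k_0$, depending only on $p,\delta,L,t$, with the following property. Let $n\ge k\ge k_0$, fix $x\in\mathbb R^n$, and let $T$ index $k$ of its largest entries in modulus. Take random gains with ratio $\Gamma$.*

*Then, with probability at least $1-e^{-ck}$, for every $A$ with $\delta_{tk}(A)\le\delta$ and all data (1.1) with $\Phi=AD$, every minimizer $\hat x$ of (1.2) satisfies*
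$$\|\hat x-x\|_2\le C\big(\varepsilon+k^{\frac12-\frac1p}\|x_{T^c}\|_p\big). \tag{3.3}$$
*In particular, $x$ is recovered if it is $k$-sparse.*

No other choice of $L$ weights has a better threshold, even if it is made with knowledge of the signal.

**Theorem 3.2.** *Let $0<p<1$, $0<\delta<1$ and $0<t<t_L(p,\delta)$, and let $u$ attain the maximum in (2.1). Suppose that $k\ge2/(t_L-t)$ and $n\ge(1+u^p)k$. Let $w$ take at most $L$ values, and let $x$ have exactly $k$ nonzero entries, all of the same modulus. Then there is a matrix $A$ with $\delta_{tk}(A)\le\delta$ such that $x$ is not recovered with $\Phi=AD$.*

**Remark 3.1.** For $p=1/2$, equal weights can fail at $\delta_{2k}(A)\le0.86$, whereas two weights succeed for $\delta_{2k}(A)\le0.98$. For every $p<1$, two weights succeed for $\delta_{2k}(A)\le0.84$. For $p=1$, recovery of $Dx$ depends only on its signs, so matched gains have no effect on exact recovery and the bound remains $1/\sqrt2$.

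**Remark 3.2.** The limit $t_\infty=r$ cannot be beaten even when the support $T$ is known. Let $h$ be the indicator vector of $T$, where $|T|=k$, and let $A=\sqrt{1+\delta}\,(I-hh^\top/k)$. If $\lceil tk\rceil\le rk$, then $\delta_{tk}(A)\le\delta$, but the columns indexed by $T$ are dependent.

If one knows how the support is divided among sets $\widetilde T_l$, as in [12], and the dynamic range is bounded, then no randomness is needed. The accuracies of the sets play no role.

**Theorem 3.3.** *Let $0<p<1$, $0<\delta<1$, $0<t_0<t$ and $R,L\ge1$. There are $\Gamma,C,k_0$, depending only on these parameters, such that the following holds for $k\ge k_0$. Let $\widetilde T_1,\dots,\widetilde T_L$ partition $[n]=\{1,\dots,n\}$, put $d_i=\Gamma^{1-l}$ on $\widetilde T_l$, and let $\Phi=AD$ with $\delta_{tk}(A)\le\delta$.*

*Then $\|\hat x-x\|_2\le C\varepsilon$ for every $k$-sparse $x$ whose nonzero moduli differ by a factor of at most $R$ and whose counts $k_l=|\widetilde T_l\cap\operatorname{supp}x|$ satisfy*
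$$\max_l\Big\{\tau k_l+r\sum_{j<l}k_j\Big\}\le t_0k. \tag{3.4}$$

The limiting threshold as $p\uparrow1$ is also reached by convex programs. We use a version of iterative support detection [16]. Given $M,C_1>0$ and a positive bound $E_0\ge\|x\|_2$, put $z^0=0$ and
$$\begin{aligned}
S_j&=\{i:|z^j_i|>ME_j/(2\sqrt k)\},\\
z^{j+1}&\in\operatorname{argmin}\{\|v_{S_j^c}\|_1:\|Av-y\|_2\le\varepsilon\},\qquad E_{j+1}=E_j/2+C_1\varepsilon.
\end{aligned} \tag{3.5}$$

**Theorem 3.4.** *Let $0<\delta<1$ and $t>t_L(1,\delta)$, and define $\pi_l$ with $p=1$. There are positive constants $\Gamma,M,C_1,C,c,k_0$, depending only on $\delta,L,t$, with the following property. Fix a $k$-sparse $x$, where $k\ge k_0$, and take random gains with ratio $\Gamma$. With probability at least $1-e^{-ck}$, for every $A$ with $\delta_{tk}(A)\le\delta$ and all data (1.1) with $\Phi=AD$,*
$$\|D^{-1}z^j-x\|_2\le C(2^{-j}E_0+\varepsilon)\qquad(j\ge0).$$

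Since $t_L<1$ for large $L$, any fixed bound $\delta_k(A)\le\delta<1$ is sufficient. This has the following consequence.

**Corollary 3.1.** *Fix $0<p<1$, $\eta>0$ and $\beta,R\ge1$. Let $k$ be large, $k\le n\le\beta k$ and $m=\lceil(1+\eta)k\rceil$. With probability at least $1-2e^{-k/2}$, a suitably scaled $m\times n$ Gaussian matrix $A$ has both of the following properties, with $L$ and all constants independent of $k$ and $n$.*

*(a) Theorems 3.1 and 3.4 apply to $A$ with $t=1$.*

*(b) For one deterministic choice of $L$ weights, (1.2) with $\Phi=AD$ has error at most $C\varepsilon$ for all $k$-sparse signals whose nonzero moduli differ by a factor of at most $R$.*

We now let the matrix and the number of weights be arbitrary. A *scheme with failure probability $\gamma$* is a random pair $(\Phi,w)\in\mathbb R^{m\times n}\times(0,1]^n$ for which each fixed $k$-sparse $x$ is recovered with probability at least $1-\gamma$. Let $m_p(n,k,\gamma)$ be the least $m$ for which such a scheme exists.

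**Theorem 3.5.** *For $0<p<1$, $2\le k\le n$ and $0<\gamma\le1/2$, we have $m_p(n,k,\gamma)\ge k$ and*
$$k-2+\frac p2\log\frac1{\gamma+(n-k+2)^{-1}}\ \le\ m_p(n,k,\gamma)\ \le\ k+\Big\lceil3000\,p\log\frac k\gamma\Big\rceil. \tag{3.6}$$
*In particular, if $n>k$ and $1/(n-k)\le\gamma\le1/k$, then, with absolute implied constants,*
$$m_p(n,k,\gamma)-k+1\asymp1+p\log(1/\gamma).$$

Thus even exact knowledge of the support saves only $O(\log(k/\gamma))$ measurements. Theorem 3.5 concerns noiseless data, and we claim no stability for its scheme. The last theorem shows that both $p<1$ and many weights are needed.

**Theorem 3.6.** *Let $0<p\le1$, $n\ge2k$ and $K=(128/p)^{2/p}$. If a scheme with failure probability $1/8$ always uses at most $L$ distinct weights, then*
$$m\ge k-1+2k(K+1)^{-L}. \tag{3.7}$$
*For $p=1$, (3.7) holds with $L=1$ however many weights are used.*

## 4 Proofs of the main results

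### 4.1 Sparse representation and technical lemmas

**Lemma 4.1** ([3, Lemma 1.1]). *Let $b$ be a positive integer, $\|v\|_\infty\le\lambda$ and $\|v\|_1\le b\lambda$. Then $v$ is a convex combination of $b$-sparse vectors $\xi$ with $\operatorname{supp}\xi\subseteq\operatorname{supp}v$, $\|\xi\|_1=\|v\|_1$ and $\|\xi\|_\infty\le\lambda$.*

In this subsection $0<p\le1$. We take $t_0=t_L(p,\delta)$, except for Theorem 3.3, where $t_0$ is given. Put $\sigma=(t-t_0)/5$ and $s=\lceil tk\rceil$, and assume $\sigma k\ge1$. Choose $\bar r\in(r,1)$ so close to $r$ that $\bar r\le r+\sigma$ and $\bar\tau:=\tau_p(\bar r)\le\tau+\sigma$. Define
$$\psi_r(v)=\begin{cases}r|v|,&|v|\le1,\\1-(1-r)v^2,&|v|\ge1,\end{cases}\qquad \psi=\psi_{\bar r}.$$

The next lemma follows the averaging argument of [3], with a number of leading entries adapted to the vector.

**Lemma 4.2.** *Let $\delta_s(A)\le\delta$ and $h\in\mathbb R^n$. If $h$ is $s$-sparse, then $(\bar r-r)\|h\|_2\le2\|Ah\|_2$. Otherwise there is $\lambda>0$ such that*
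$$(\bar r-r)\|h\|_2^2+\lambda^2\Big(s-1-\sum_i\psi(h_i/\lambda)\Big)\le2\|Ah\|_2\|h\|_2. \tag{4.1}$$

*Proof.* The matrix $B=A/\sqrt{1+\delta}$ satisfies $(1-r)\|v\|_2^2\le\|Bv\|_2^2\le\|v\|_2^2$ for $s$-sparse $v$. This gives the first assertion.

For the second, assume $|h_1|\ge|h_2|\ge\cdots$ and $h_{s+1}\ne0$. Put
$$q_j(\lambda)=\frac r{2\lambda}\sum_{i>j}|h_i|.$$
Let $j\ge0$ be the least integer with $j+q_j(|h_{j+1}|)\ge s-1$. Then $j\le s-1$. If $j\ge1$, minimality gives $j+q_j(|h_j|)<s$. If $j=0$, then $q_0(\lambda)\to0$ as $\lambda\to\infty$. In both cases continuity gives a finite $\lambda\in[|h_{j+1}|,|h_j|]$, where $|h_0|=\infty$, such that $q=q_j(\lambda)$ satisfies
$$s-1\le j+q\le s.$$

Let $H=[j]$. By Lemma 4.1 there is a random $(s-j)$-sparse vector $\xi$, supported in $H^c$, with $\mathbb E\xi=\frac r2h_{H^c}$ and $\|\xi\|_2^2\le q\lambda^2$. The vectors $\theta=h_H+\xi$ and $\varphi=(1-r)h_H-\xi$ are $s$-sparse, so
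$$\|B\theta\|_2^2-\|B\varphi\|_2^2\ge(1-r)\|\theta\|_2^2-\|\varphi\|_2^2\ge r(1-r)\|h_H\|_2^2-rq\lambda^2.$$
The left side equals $(2-r)\langle B(rh_H+2\xi),Bh_H\rangle$, whose mean is $r(2-r)\langle Bh,Bh_H\rangle$. Hence
$$(1-r)\|h_H\|_2^2-q\lambda^2\le2\|Ah\|_2\|h\|_2.$$
On the other hand,
$$\lambda^2\sum_i\psi_r(h_i/\lambda)=(j+2q)\lambda^2-(1-r)\|h_H\|_2^2.$$
Since $s-1\le j+q$, we obtain $\lambda^2(s-1-\sum_i\psi_r(h_i/\lambda))\le2\|Ah\|_2\|h\|_2$. Finally, $\psi(v)-\psi_r(v)\ge(\bar r-r)v^2$, which gives (4.1). □

**Lemma 4.3.** *Put $\Psi(a,v)=\psi(v)+\bar r(|a|^p-|a+v|^p)$. For all real $a,v$,*
$$\psi(v)\le\bar r,\qquad\Psi(a,v)\le\min\{\bar\tau,\,2|a|^p\}.$$
*If $a\ne0$ and $|a|^{p-1}\le2(1-\bar r)$, then also $\Psi(a,v)\le\bar r+|a|^{p-1}$.*

*Proof.* The definitions give $\psi(v)\le\bar r\min\{1,|v|^p\}$ and $\psi(v)+\bar r|v|^p\le\bar\tau$. The first assertions now follow from
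$$|a|^p-|a+v|^p\le\min\{|v|^p,\ 2|a|^p-|v|^p\}.$$
We also have $|a|^p-|a+v|^p\le|a|^{p-1}|v|$. This is clear for $|v|\ge|a|$, and otherwise follows from $(1-u)^p\ge1-u$ on $[0,1]$. Under the last hypothesis, $\psi(v)+|a|^{p-1}|v|$ is largest at $|v|=1$. □

For $z=Dx$, a set $T$ with $|T|\le k$, and $M\ge2$, define
$$Q(\mu)=\bar r\,\#\{i\in T:|z_i|\ge M\mu\}+\bar\tau\,\#\{i\in T:\mu/M\le|z_i|<M\mu\}.$$

**Lemma 4.4.** *The inequality*
$$s-1-Q(\mu)\ge2\sigma k\qquad\text{for all }\mu>0 \tag{4.2}$$
*holds in each of the following cases.*

*(a) For fixed $x,T$ and random gains with ratio $\Gamma=M^2$, with probability at least $1-(2kL+1)e^{-2\sigma^2k/\bar\tau^2}$.*

*(b) For the signals and gains of Theorem 3.3, with $T=\operatorname{supp}x$ and $\Gamma=RM^2$.*

*Proof.* Since $s-1\ge(t_0+4\sigma)k$, it suffices to show that $Q(\mu)\le(t_0+2\sigma)k$.

(a) Fix $\mu$ and $i\in T$. Let $l$ be the first index with $\Gamma^{1-l}|x_i|<M\mu$, or $l=L$ if there is none. Each later gain makes $|z_i|<\mu/M$. By (3.2), the expected contribution of $i$ to $Q(\mu)$ is therefore at most
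$$\bar\tau\pi_l+\bar r\sum_{j<l}\pi_j\le t_0+\sigma.$$
The contributions are independent and lie in $[0,\bar\tau]$. Hoeffding's inequality gives
$$\mathbb P\{Q(\mu)>(t_0+2\sigma)k\}\le e^{-2\sigma^2k/\bar\tau^2}.$$
The random variable $Q(\mu)$ changes only when $\mu$ passes one of the numbers $M^{\pm1}\Gamma^{1-l}|x_i|$. A union bound over at most $2kL+1$ intervals proves (a).

(b) Let $\widetilde T_l$ be the first set containing some $i\in T$ with $|z_i|<M\mu$, or $l=L$ if there is none. All entries in later sets have modulus below $\mu/M$. By (3.4),
$$Q(\mu)\le\bar\tau k_l+\bar r\sum_{j<l}k_j\le(t_0+\sigma)k.\qquad\square$$

We shall also use two standard bounds for a standard Gaussian vector $g\in\mathbb R^\nu$:
$$\mathbb P\{\|g\|_2\le u\sqrt\nu\}\le(\sqrt e\,u)^\nu,\qquad\mathbb P\{\|g\|_2>\sqrt\nu+u\}\le e^{-u^2/2}. \tag{4.3}$$

### 4.2 Proof of Theorems 3.1 and 3.3

*Proof.* Since $p<1$, we can choose $M\ge2$ with $2M^{-p}\le\sigma$ and $M^{p-1}\le\min\{\sigma,2(1-\bar r)\}$. Choose $\Gamma$ as in Lemma 4.4. It remains to deduce (3.3) from (4.2), a condition that does not involve $A$.

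Put $z=Dx$ and $h=D(\hat x-x)$. Then $\|Ah\|_2\le2\varepsilon$ and $\|z+h\|_p^p\le\|z\|_p^p$. If $h$ is $s$-sparse, Lemma 4.2 gives $\|h\|_2\le4\varepsilon/(\bar r-r)$.

Otherwise take $\lambda$ from Lemma 4.2. By minimality and Lemma 4.3,
$$\sum_i\psi(h_i/\lambda)\le\sum_i\Psi(z_i/\lambda,h_i/\lambda)\le Q(\lambda)+\sigma k+2\lambda^{-p}\|z_{T^c}\|_p^p.$$
Indeed, an index $i\in T$ contributes at most $\bar r+\sigma$ if $|z_i|\ge M\lambda$, at most $\sigma$ if $|z_i|<\lambda/M$, and at most $\bar\tau$ otherwise. Now (4.1) and (4.2) give
$$(\bar r-r)\|h\|_2^2\le4\varepsilon\|h\|_2+\big(2\lambda^{2-p}\|z_{T^c}\|_p^p-\sigma k\lambda^2\big).$$
The term in parentheses is positive only if $\lambda^p<2\|z_{T^c}\|_p^p/(\sigma k)$. It is therefore at most $2^{2/p}(\sigma k)^{1-2/p}\|z_{T^c}\|_p^2$. Hence
$$\|h\|_2\le\frac{4\varepsilon}{\bar r-r}+\frac{2^{1/p}(\sigma k)^{1/2-1/p}}{\sqrt{\bar r-r}}\|z_{T^c}\|_p.$$
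Since $\|\hat x-x\|_2\le\Gamma^{L-1}\|h\|_2$ and $\|z_{T^c}\|_p\le\|x_{T^c}\|_p$, both theorems follow. □

### 4.3 Proof of Theorem 3.2

*Proof.* Split $\operatorname{supp}x$ into classes $T_1,\dots,T_L$ of constant weight, in order of decreasing weight and allowing empty classes. Write $k_l=|T_l|$ and $k_{<l}=\sum_{j<l}k_j$. Some $l$ satisfies
$$\tau k_l+rk_{<l}\ge t_Lk. \tag{4.4}$$
Otherwise $k_{<l+1}<t_Lk/\tau+(1-r/\tau)k_{<l}$ for all $l$. Induction and (3.2) would then give $k_{<l+1}<k\sum_{j\le l}\pi_j$, which is false for $l=L$. Since $t_L>r$, (4.4) forces $k_l>0$.

Rescale $x$ so that $z=Dx$ has modulus $u$ on $T_l$. Define $h$ by

- $h_i=-z_i$ on $T_l$;
- $h_i=-\operatorname{sgn}z_i$ on $T_1\cup\dots\cup T_{l-1}$;
- $h_i=1$ on $\lceil k_lu^p\rceil-1$ indices outside $\operatorname{supp}x$;
- $h_i=0$ elsewhere.

On the heavier classes $|z_i|\ge u\ge1$, so adding $h$ decreases the moduli there. The new entries cost less than the $k_lu^p$ saved on $T_l$. Thus $\|z+h\|_p^p<\|z\|_p^p$.

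As in [3, 5], take $A=\sqrt{1+\delta}\,(I-hh^\top/\|h\|_2^2)$. Then $Ah=0$, so $x$ is not recovered. Let $|S|\le s=\lceil tk\rceil$. Since $s\le t_Lk-1$, (4.4) gives
$$\begin{aligned}
\|h_S\|_2^2&\le s+k_l(u^2-1)\le k_l(\tau+u^2-1)+rk_{<l}-1\\
&=r(k_lu^2+k_lu^p+k_{<l})-1\le r\|h\|_2^2.
\end{aligned}$$
For $v$ supported in $S$, it follows that
$$(1+\delta)(1-r)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2.$$
As $(1+\delta)(1-r)=1-\delta$, we have $\delta_{tk}(A)\le\delta$. □

### 4.4 Proof of Theorem 3.4

*Proof.* Use Section 4.1 with $p=1$. Put $C_1=4/(\bar r-r)$ and choose $M\ge2$ with $16\bar\tau\le\sigma M^2$ and $(\bar r-r)\sigma M^2\ge4$. Let $\Gamma=M^2$ and $T=\operatorname{supp}x$, and assume (4.2). We show by induction that $\|z^j-z\|_2\le E_j$, where $z=Dx$. This holds for $j=0$.

Put $\mu=E_j/\sqrt k$ and $h=z^{j+1}-z$. If $h$ is $s$-sparse, then $\|h\|_2\le C_1\varepsilon$. Otherwise take $\lambda$ from Lemma 4.2. Minimality in (3.5) gives
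$$\sum_i\psi(h_i/\lambda)\le\sum_{i\in S_j}\psi(h_i/\lambda)+\sum_{i\notin S_j}\Psi(z_i/\lambda,h_i/\lambda).$$
Every term on the right is at most $\bar\tau$. At most $16k/M^2$ indices have $|z^j_i-z_i|\ge M\mu/4$. Among the other indices, those with $|z_i|\ge M\mu$ belong to $S_j$ and contribute at most $\bar r$. Those with $|z_i|<\mu/M$ lie outside $S_j$ and contribute at most $2|z_i|/\lambda$. Therefore
$$\sum_i\psi(h_i/\lambda)\le Q(\mu)+\sigma k+\frac{2k\mu}{M\lambda}.$$
By (4.1) and (4.2),
$$(\bar r-r)\|h\|_2^2\le4\varepsilon\|h\|_2+\frac{2k\mu\lambda}M-\sigma k\lambda^2\le4\varepsilon\|h\|_2+\frac{E_j^2}{\sigma M^2}.$$
Hence $\|h\|_2\le C_1\varepsilon+E_j/2=E_{j+1}$. The theorem follows from $E_j\le2^{-j}E_0+2C_1\varepsilon$ and $\|D^{-1}\|\le\Gamma^{L-1}$. □

### 4.5 Proof of Corollary 3.1

*Proof.* Let $G$ be standard Gaussian, $b=2+\sqrt\beta$ and $A=G/(b\sqrt m)$. The standard Gaussian norm bound gives $\|A\|\le1$, except with probability $e^{-m/2}$.

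For $0<u<1$, the $k$-sparse unit vectors have a $u$-net of size at most $2^n(3/u)^k$. By (4.3), some net point has $\|Av\|_2\le2u$ with probability at most
$$2^n(3/u)^k(2\sqrt e\,bu)^m.$$
This is at most $e^{-k}$ for a sufficiently small $u=u(\beta,\eta)$. Outside these two events, $\delta_k(A)\le\delta:=1-u^2$.

For (a), choose $L$ with $t_L(p,\delta)\le t_L(1,\delta)<1$. For (b), partition $[n]$ into a bounded number of sets of size at most $(1-r)k/(2\tau)$. Every $k$-sparse signal then satisfies (3.4) with $t_0=(1+r)/2$, and Theorem 3.3 applies with $t=1$. □

### 4.6 Proof of Theorem 3.5

*Proof of the upper bound.* Put $N=\lceil(k+1)^2/\gamma\rceil$, so that $8\le N\le(k/\gamma)^3$, and let $m=k+\lceil1000\,p\log N\rceil$.

Call a tuple $(i_1,\dots,i_{k'})$ of distinct indices, $1\le k'\le k$, *good for $A$* if
$$|h_{i_j}|^p<\sum_{i\notin\{i_1,\dots,i_j\}}|h_i|^p\qquad\text{for all }j\le k'\text{ and }h\in\ker A\setminus\{0\}. \tag{4.5}$$
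The columns indexed by a good tuple are linearly independent.

**Step 1: rapidly decaying signals.** For each $A$ there is $\Lambda(A)>1$ with the following property. If the support of $z$ is a good tuple and $|z_{i_j}|\ge\Lambda(A)|z_{i_{j+1}}|$ for all $j<k'$, then $z$ uniquely minimizes $\|\cdot\|_p^p$ on $z+\ker A$.

To see this, note that by compactness the two sides of (4.5) differ by at least some $\kappa>0$, for all good tuples and all null vectors with $\|h\|_\infty=1$. Choose $M>1$ with $k(M^{p-1}+2M^{-p})<\kappa$, and put $\Lambda(A)=M^2$.

Given a nonzero null vector $h$, rescale $z$ and $h$ together so that $\|h\|_\infty=1$. Let $j$ be the first index with $|z_{i_j}|\le M$, or $j=k'$ if there is none. Earlier entries exceed $M$ in modulus, and later entries are at most $1/M$. The scalar inequalities in the proof of Lemma 4.3 give
$$\|z+h\|_p^p-\|z\|_p^p\ge-kM^{p-1}-|h_{i_j}|^p+\sum_{i\notin\{i_1,\dots,i_j\}}|h_i|^p-2kM^{-p}>0.$$

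**Step 2: a Gaussian matrix with $N$ columns.** We show that a fixed tuple is good for a standard Gaussian $G\in\mathbb R^{m\times N}$ with probability at least $1-2k/N$.

Fix $j$ and condition on the columns $i_1,\dots,i_{j-1}$, which are almost surely linearly independent. Project the other columns onto a subspace of dimension $d=m-k+1$ orthogonal to them. The projections $g_i$ are independent standard Gaussian vectors. If (4.5) fails at $j$, then
$$g_{i_j}=\sum_{i\notin\{i_1,\dots,i_j\}}c_ig_i,\qquad\sum_i|c_i|^p\le1.$$
Take $q=2$ if $p\le1/10$ and $q=100$ otherwise, and put $\nu=d-q+1$. In both cases,
$$\nu\ge\max\{q-1,\ 5qp\log N\},\qquad 4q^{\frac12-\frac1p}p^{-\frac12}\le e^{-\frac1{4p}}. \tag{4.6}$$

Delete the $q-1$ coefficients of largest modulus. The remaining vector $c'$ satisfies $\|c'\|_\infty\le q^{-1/p}$ and $\|c'\|_1\le q^{1-1/p}$. Thus $q^{1/p}c'$ lies in the convex hull of the $q$-sparse vectors $\chi$ with entries in $\{0,\pm1\}$. There are at most $N^{2q}$ such vectors. By (4.3), except with probability $1/N$, all of them satisfy
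$$\Big\|\sum_i\chi_ig_i\Big\|_2\le\sqrt q\big(\sqrt d+\sqrt{5q\log N}\big).$$
On this event, failure of (4.5) puts $g_{i_j}$ within distance
$$\rho=q^{\frac12-\frac1p}\big(\sqrt d+\sqrt{5q\log N}\big)$$
of one of at most $N^{q-1}$ subspaces. These subspaces are independent of $g_{i_j}$ and have codimension at least $\nu$. By (4.6),
$$\rho\sqrt{e/\nu}\le\sqrt e\,q^{\frac12-\frac1p}\big(\sqrt2+p^{-\frac12}\big)\le e^{-\frac1{4p}}.$$
By (4.3), the probability of being this close is at most $N^{q-1}e^{-\nu/(4p)}\le1/N$. Summing over $j$ proves the claim.

**Step 3: arbitrarily many columns.** We replace each column by a tight cluster, a device used for polytopes in [1]. Let $b:[n]\to[N]$ be a uniformly random map and let $G'\in\mathbb R^{m\times n}$ be standard Gaussian, with $b,G,G'$ independent. Let $A_\zeta$ have columns $G_{b(i)}+\zeta G'_i$.

Suppose that $b$ maps a given tuple injectively to a tuple that is good for $G$. We claim that, almost surely, the tuple is good for $A_\zeta$ for all sufficiently small $\zeta>0$.

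If not, then (4.5) fails for a fixed $j$ along a sequence $\zeta\to0$, with null vectors $h=h(\zeta)$. Put
$$I=\{i_1,\dots,i_j\},\qquad J=\{i\notin I:b(i)=b(i_j)\},\qquad F=[n]\setminus(I\cup J).$$
For small $\zeta$, the least singular value of the columns indexed by $I$ is bounded below. We may therefore normalize $h_{i_j}=1$. Then $\|h_{J\cup F}\|_p^p\le1$, and $h$ is bounded.

Define $Y\in\mathbb R^N$ by $Y_v=\sum_{b(i)=v}h_i$. Then
$$GY=-\zeta G'h,\qquad |Y_{b(i_j)}|^p\ge1-\|h_J\|_p^p\ge\|h_F\|_p^p\ge\sum_{v\notin b(I)}|Y_v|^p.$$
Thus $Y$ lies in a fixed closed cone that meets $\ker G$ only at $0$. Hence $\|Y\|_2=O(\|GY\|_2)=O(\zeta)$, and
$$1\ge\|h_J\|_p^p\ge\|h_J\|_1\ge1-|Y_{b(i_j)}|=1-O(\zeta). \tag{4.7}$$
It follows that $\|h_F\|_p^p=O(\zeta)$. Since $p<1$, this gives $h_F=o(\zeta)$, and so $Y_v=o(\zeta)$ for $v\notin b(I)$.

Pass to a subsequence along which $h$ and $Y/\zeta$ converge. By (4.7), the limit of $h_J$ has exactly one nonzero entry, of modulus $1$, at some $i'\in J$. Since $Y\to0$ and $h_F\to0$, the limit of $h$ has entry $1$ at $i_j$, entry $-1$ at $i'$, and zeros elsewhere. Dividing $GY=-\zeta G'h$ by $\zeta$ gives
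$$G'_{i_j}-G'_{i'}\in\operatorname{span}\{G_v:v\in b(I)\}.$$
This event has probability zero, because $j\le k<m$. The claim follows.

There are finitely many tuples. By Step 2 we can therefore fix $\zeta>0$ such that each tuple is good for $A=A_\zeta$, except with probability
$$\frac{k(k-1)}{2N}+\frac{2k}N+\frac1{2N}.$$

**Step 4: the weights.** Fix $\Lambda>1$ with $\mathbb P\{\Lambda(A)>\Lambda\}\le1/(2N)$. Let $\ell(1),\dots,\ell(n)$ be uniform on $[N]$, independent of each other and of $A$. Put $d_i=\Lambda^{-2\ell(i)}$, $w_i=d_i^p$ and $\Phi=AD$.

Fix a nonzero $k$-sparse $x$ and put $z=Dx$. For two support indices $i\ne i'$, the ratio $|z_i/z_{i'}|$ lies in $(\Lambda^{-1},\Lambda)$ with probability at most $1/N$. The ordering of the support by decreasing $|z_i|$ is independent of $A$. By Steps 1 and 3, recovery fails with probability at most
$$\frac{k(k-1)+2k+1}N\le\gamma.\qquad\square$$

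*Proof of the lower bounds.* Suppose that a nonzero null vector $h$ is supported in $\operatorname{supp}x$. The objective is concave along $x+uh$ for small $|u|$, so $x$ is not the unique minimizer. This proves $m\ge k$.

Fix $S\subset[n]$ with $|S|=k-2$, and put $n'=n-k+2$. For distinct $i,j\notin S$, let $x^{M}$ equal $M$ on $S\cup\{i\}$, equal $1$ at $j$, and vanish elsewhere. Call $(i,j)$ *bad* if $x^M$ is not recovered for all sufficiently large integers $M$. By Fatou's lemma, each pair is bad with probability at most $\gamma$.

Now fix a realization $(\Phi,w)$, and let $a_l$ be the columns of $\Phi D^{-1}$. If the $a_l$ with $l\in S$ are dependent, then all pairs are bad. Otherwise the quotient of the range of $\Phi$ by their span has dimension at most $m-k+2$. On this quotient define
$$\mathcal N(v)=\min\Big\{\|c\|_p^p:v\equiv\sum_lc_la_l\Big\}.$$
This function is subadditive and homogeneous of degree $p$, and $\mathcal N(a_l)\le1$.

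If $\mathcal N(a_j-a_i)<1$, then $(i,j)$ is bad. Indeed, in the representation of $\Phi x^M$ we can replace $a_j$ by $a_i+\sum_lc_la_l$ plus a combination of the columns in $S$, where $\|c\|_p^p<1$. The cost outside $S\cup\{i\}$ drops by a fixed positive amount. The cost on $S\cup\{i\}$ changes by $O(M^{p-1})=o(1)$.

We finish with a volume argument, as in [2]. Take a maximal family of the points $a_l$, $l\notin S$, with mutual $\mathcal N$-distances greater than $1/3$. The balls of radius $1/6$ about them are disjoint and lie in the ball of radius $7/6$ about $0$. So the family has at most $B=7^{(m-k+2)/p}$ members.

The $n'$ points therefore split into at most $B$ groups of diameter at most $2/3$. By the Cauchy–Schwarz inequality, at least $n'^2/B-n'$ ordered pairs are bad. Taking expectations gives $\gamma\ge1/B-1/n'$. Since $\log7<2$, this proves (3.6). □

### 4.7 Proof of Theorem 3.6

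*Proof.* For $p=1$, recovery depends only on signs, so the weights can be absorbed into $\Phi$. It therefore suffices to prove (3.7). By deleting columns we may assume $n=2k$. As above, $m\ge k$.

Suppose that (3.7) is false. Fix any $(\Phi,w)$ with at most $L$ weights. Let $x$ have a uniformly random support $T$ of size $k$ and independent uniform entries $\pm1$ on $T$. We show that recovery fails with probability greater than $1/8$. Averaging over the scheme then gives a contradiction.

Let $n_1,\dots,n_L$ be the sizes of the weight classes, now in order of increasing weight. Put
$$b_l=m-k+1+\sum_{j<l}n_j.$$
If $n_l\le Kb_l$ for all $l$, then $2k\le(m-k+1)(K+1)^L$, which is (3.7). So some class $\mathcal C$ has size $n_l>Kb$, where $b=b_l\ge1$. Rescale the weights so that $w=1$ on $\mathcal C$.

By Chebyshev's inequality, $|T\cap\mathcal C|\in[n_l/4,3n_l/4]$ with probability at least $1-4/K$. Condition on such a value of this count and on $T\setminus\mathcal C$. Generate $T\cap\mathcal C$ by choosing a uniform set $V\subseteq\mathcal C$ with $2b$ extra elements and then deleting a uniform $2b$-subset $Z$ of $V$. Condition also on $V$.

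Let $U$ consist of $V$ and the elements of $T$ in heavier classes. Then $w\ge1$ on $U$, and
$$|U|\ge k+2b-\sum_{j<l}n_j>m+b.$$
Hence there is an orthogonal projection $P$ of rank $b$ onto a subspace of
$$\{(\sqrt{w_i}\,h_i)_{i\in U}:\ \Phi h=0,\ \operatorname{supp}h\subseteq U\}.$$

Let $\chi_i$, $i\in U$, be independent uniform signs, which give the entries of $x$ on $U\setminus Z$. Put $v_i=\sqrt{w_i}\,\chi_i$ and $X=\|Pv\|_2^2$. Then $\mathbb EX=\sum_iw_iP_{ii}\ge b$ and $\mathbb EX^2\le3(\mathbb EX)^2$. By the Paley–Zygmund inequality, $X\ge b/4$ with probability at least $3/16$. On this event put
$$f=-\frac{\sqrt b}2\,\frac{Pv}{\|Pv\|_2},\qquad h_i=\frac{f_i}{\sqrt{w_i}}\quad(i\in U),$$
and let $h$ vanish outside $U$. Then $\Phi h=0$, $\|f\|_2^2=b/4$ and $\langle v,f\rangle\le-b/4$.

For all real $u$ we have $|1+u|^p=(1+2u+u^2)^{p/2}\le1+pu+pu^2/2$. Replacing $x$ by $x+h$ therefore changes the objective by at most
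$$p\sum_{i\in U\setminus Z}\Big(v_if_i+\frac{f_i^2}2\Big)+\sum_{i\in Z}|f_i|^p\le-\frac{pb}8+\sum_{i\in Z}\big(|f_i|+|f_i|^p\big).$$
The vector $f$ is independent of $Z$, and the average of $f_i^2$ over $V$ is at most $b/n_l<1/K$. By Jensen's inequality, the last sum has conditional mean at most $4bK^{-p/2}=pb/32$. By Markov's inequality, the objective strictly decreases with conditional probability at least $3/4$.

Altogether, recovery fails with probability at least
$$\Big(1-\frac4K\Big)\cdot\frac3{16}\cdot\frac34>\frac18.\qquad\square$$
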